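# Three Rather Than Two: The Cost of Compromising a Database with Limited Query Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A database of real numbers answers sum queries of exactly $k$ records, any two of which share at most $r<k$ records. Reiss proved that a user who knows $\ell$ values needs at least $(2k-\ell-1)/r$ queries to determine another, and asked whether this is attainable for $\ell=0$. For $\ell=0$ and $r\ge2$ we raise the bound to $\max(5/2,\,3-C/r^2)(k-1)/r$, where $C$ is a large absolute constant. We also show that $3k/r+12$ queries suffice when $2\le r\le\sqrt k$. For $1\le\ell\le k-2$ we replace the loss $\ell/r$ in Reiss's bound by $\sqrt{2\ell/r}+O(1)$, which is sharp up to $O(1+\sqrt{\ell\log k}/r)$. Finally, for $\ell=0$ and $r$ proportional to $k$, the number of queries has order $\log k/\log\log k$. All upper bounds assume a sufficiently large database.

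## 1. Introduction

A statistical database releases totals over groups of records while withholding the individual values. Since totals can be combined, a protection rule is useful only if it comes with a number of queries that can safely be answered. Dobkin, Jones and Lipton [4] studied the rule that fixes the size of a query and limits the overlap between queries. Reiss [6] nearly doubled their guarantee. The survey [3] describes the wider subject. We know of no later improvement of Reiss's lower bound.

This paper strengthens that bound in two cases. When no value is known in advance and the overlap is at least two, its leading constant 2 is too small. The correct constant tends to 3 as $r\to\infty$ with $r\le\sqrt k$. This is our main result, proved in Section 5. When many values are known, but at most $k-2$, they help the user much less than the bound allows. This is proved in Section 4. Section 6 treats large overlaps and answers Reiss's question about his $O(\sqrt k)$ upper bound.

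## 2. An Example

Let queries have size 1001 and overlap at most 10. Arrange records in a $100\times100$ array with ten in each cell, and take two further records $x$ and $y$. Ask for each row together with $x$, and for each column together with $y$. The row totals minus the column totals give $100(d_x-d_y)$. A user who knows $d_y$ therefore finds $d_x$ in 200 queries, which meets Reiss's bound.

Now suppose that nothing is known. If every value were 1, every response would be 1001. Hence any integer combination of responses that isolates $d_x$ does so with a coefficient divisible by 1001. With coefficients $\pm1$ this takes at least 1001 queries. A shorter attack must use coefficients of different magnitudes, and these are harder to cancel. Reiss's bound here is 201. We shall see that the true number lies between 267 and 309.

At the other extreme, suppose that 999 values are known. Reiss's bound drops to 101, but we shall see that at least 186 queries are still needed.

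## 3. The Model

A database assigns a real value $d_e$ to each of $n$ records. A *query* is a set of exactly $k$ records, and its response is the sum of their values. Using means instead changes nothing. A sequence of queries is *allowed* if any two share at most $r$ records. Throughout, $1\le r<k$.

**Definition.** $S(n,k,r,\ell)$ is the least length of an allowed sequence whose responses, together with $\ell$ known values, determine a further value. It is infinite if there is no such sequence. We write $S(k,r,\ell)=\min_n S(n,k,r,\ell)$.

Thus a lower bound on $S(k,r,\ell)$ holds for every $n$, and an upper bound holds for all sufficiently large $n$.

By linear algebra, $d_x$ is determined exactly when some of the queries satisfy a relation

$$\sum_{i=1}^t\alpha_i\mathbf 1_{Q_i}=\gamma\mathbf 1_{\{x\}}+(\text{a vector supported on the known records}),\qquad\gamma\ne0. \tag{1}$$

We may take all $\alpha_i$ rational and nonzero. We call $\alpha_i$ the *coefficient* of $Q_i$, and call $Q_i$ positive or negative accordingly. The condition does not involve the responses, so adaptive questioning gives no advantage.

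## 4. Values Known in Advance

The bound $S\ge1+(k-\ell-1)/r$ of [4] was improved in [6, Theorem 1] to

$$S(k,r,\ell)\ge\frac{2k}r-\frac{\ell+1}r. \tag{2}$$

The known records are themselves subject to the overlap rule. We exploit this through the double count behind Johnson's bound [5]. If $\ell\ge k-1$ one query suffices, so we assume $\ell\le k-2$.

**Theorem 1.** For $0\le\ell\le k-2$,
$$S(k,r,\ell)\ge\frac{2k}r-1-\sqrt{1+\frac{2(\ell+1)}r}.$$

**Proof.** Let (1) have $p$ positive and $m$ negative queries. Every query contains an unknown record other than $x$, so $p,m\ge1$. Let $L_+$ be the set of records lying in a positive query but in no negative one, and define $L_-$ symmetrically. These records do not cancel, so $|L_+|+|L_-|\le\ell+1$.

Each positive query has at least $g=k-mr$ records in $L_+$. Each negative query has at least $g'=k-pr$ records in $L_-$. In particular $pr\ge k-|L_-|\ge|L_+|$.

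Suppose $g>0$, and select $g$ records of $L_+$ from each positive query. If $e$ is selected $\nu(e)$ times, Cauchy–Schwarz gives
$$\frac{(pg)^2}{|L_+|}\le\sum_e\nu(e)^2\le pg+p(p-1)r.$$
Hence $g^2\le rg+r|L_+|$, and so $g\le r/2+\sqrt{r^2/4+r|L_+|}$. The last inequality is also true if $g\le0$. Adding the corresponding inequality for $g'$ and using concavity, we obtain
$$2k-tr=g+g'\le r+\sqrt{r^2+2r(\ell+1)}.\qquad\square$$

Theorem 1 exceeds (2) whenever $\ell+1>4r$. The array attack of [4] attains (2) for $k=pr+d$ and $\ell=2d-1$ when $1\le d\le r$, and Theorem 1 shows that some such restriction on $d$ is necessary. Combining that attack with a random code shows that the square root is the right correction when $\ell/r$ and $r/\log k$ are large.

**Theorem 2.** For $1\le\ell\le k-2$,
$$S(k,r,\ell)\le\frac{2k}r-\sqrt{\frac{2(\ell+1)}r}+\frac{3\sqrt{(\ell+1)\ln k}}r+6.$$

**Proof.** Suppose that a ground set of at most $(\ell+1)/2$ points has $k$ subsets of size $g\ge1$, repetitions permitted, any two sharing at most $r$ points. Put $p=\lceil(k-g)/r\rceil\le k$. Form a $p\times p$ array of disjoint cells of records, with cell sizes at most $r$ and all row and column totals $k-g$. A circulant choice of sizes does this.

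Take two further disjoint copies of the ground set. Complete row $i$ to a query with the $i$th subset of the first copy. Complete column $i$ with the $i$th subset of the second copy. These $2p$ queries are allowed. The rows minus the columns give a nonzero vector supported on at most $\ell+1$ records, all but one of which we may take to be known. Thus
$$S(k,r,\ell)\le2(k-g)/r+2.$$

The choice $g=1$ is always available. Put
$$h=\left\lfloor\sqrt{(\ell+1)/(2r)}\right\rfloor,\qquad\varepsilon=2\sqrt{(\ln k)/r},\qquad g_0=\lfloor(1-\varepsilon)hr\rfloor.$$
If $g_0\ge1$, take the graphs of $k$ independent random functions from $\{1,\dots,g_0\}$ to $\{1,\dots,h\}$. The ground set has $g_0h\le(\ell+1)/2$ points. The size of each pairwise intersection is binomial with mean at most $(1-\varepsilon)r$. By Chernoff's bound it exceeds $r$ with probability at most $\exp(-\varepsilon^2r/2)=k^{-2}$. Hence a suitable family exists.

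In all cases we can use some $g\ge(1-\varepsilon)hr-1$, which gives $S\le2k/r-2h+2\varepsilon h+4$. The theorem follows from $0\le\sqrt{2(\ell+1)/r}-2h<2$. $\square$

## 5. No Values Known in Advance

For $\ell=0$ and $r=1$, the bound (2) is attained [4, 6]. Reiss asked whether it can be attained for larger overlaps. He showed that it can, within one query after rounding, if queries may have more than $k$ records [6, Theorem 5]. For queries of exactly $k$ records the answer is different.

**Theorem 3.** Let $2\le r<k$. Then

a) $S(k,r,0)\ge\frac52\cdot\frac{k-1}r$;

b) $S(k,r,0)\ge\frac83\cdot\frac{k-1}r$ if $r\ge4$;

c) $S(k,r,0)\ge\left(3-\frac C{r^2}\right)\frac{k-1}r$ for an absolute constant $C$.

The constant 3 also occurs in Tang's eigenvalue bound [7]. Applied to a Gram matrix, his inequality shows that an allowed family with two independent linear dependencies has at least $3k/r$ members. It does not give Theorem 3, because a shortest compromising sequence is linearly independent. We study the coefficients modulo 1 instead.

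We first fix notation. Consider (1) with $\ell=0$, scaled so that all $|\alpha_i|\le1$ and some $\alpha_i=1$. Let $q$ be the least common denominator of the coefficients. Call a record *ordinary* if it is not $x$. The coefficients of the queries containing an ordinary record sum to zero.

For a family $F$ of these queries, define its *weight* by $w(F)=r|F|/(k-1)$. Let $F(e)$ be the number of its members containing $e$. If $Q$ is a query and $e$ is a uniformly random ordinary record of $Q$, the overlap rule gives

$$\mathbb E\,(F\setminus\{Q\})(e)\le w(F). \tag{3}$$

For a function $f$ on the ordinary records, put $\langle f\rangle=r(k-1)^{-2}\sum_{e\ne x}f(e)$. Counting incidences and intersections gives, for disjoint families $F$ and $G$,

$$\langle F\rangle\ge w(F),\qquad\langle FG\rangle\le w(F)w(G),\qquad\langle F(F-1)\rangle\le w(F)^2. \tag{4}$$

Let $T=rt/(k-1)$ be the total weight. There is nothing to prove if $T\ge3$, so **in Lemmas 1–4 we assume $r\ge2$ and $T<3$.** Divide the queries as follows.

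| Family | $B$ | $A$ | $A'$ | $B'$ |
|---|---|---|---|---|
| Coefficient | $1$ | in $(0,1)$ | in $(-1,0)$ | $-1$ |
| Weight | $b$ | $a$ | $a'$ | $b'$ |

Members of $A\cup A'$ are *fractional*. The *residue* of a fractional query is its coefficient modulo 1. Let $\Xi$ be the set of residues that occur. Let $R_\xi$ be the family of fractional queries with residue $\xi$, and put $w_\xi=w(R_\xi)$, so that $w_\xi=0$ outside $\Xi$. Finally put
$$U=a+a',\quad\eta=2-U,\quad\tau=3-T,\quad\delta=b+\tfrac a2-1,\quad\delta'=b'+\tfrac{a'}2-1.$$
These definitions give

$$T=2+\tfrac U2+\delta+\delta',\qquad\eta=2(\tau+\delta+\delta'). \tag{5}$$

**Lemma 1.** The family $B'$ is nonempty, and
$$\delta,\delta'\ge0,\qquad b,b'<2,\qquad q>r/2,\qquad1\le U<2.$$
Moreover $\Xi=-\Xi$, and $w_\xi\ge\eta$ for every $\xi\in\Xi$.

**Proof.** Every ordinary record of a query lies in a query of the opposite sign. By (3), the positive queries and the negative queries each have weight at least 1. Hence each has weight less than 2.

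An ordinary record of a member of $B$ lies in a member of $B'$ or in two members of $A'$. So $\delta'\ge0$ by (3). If $B'$ were empty we would have $a'\ge2$, which is impossible. The same argument applied to a member of $B'$ gives $\delta\ge0$. Now (5) gives $\eta>0$.

Summing (1) over all records gives $\gamma=k\sum_i\alpha_i$, so $|\gamma|\ge k/q$. Evaluating (1) at $x$ shows that $|\gamma|$ is at most the number of queries of one sign, which is less than $2k/r$. Thus $q>r/2\ge1$, and a fractional query exists. No ordinary record lies in exactly one fractional query, so (3) gives $U\ge1$.

Let $Q\in R_\xi$. Each ordinary record of $Q$ lies in another member of $R_{-\xi}$ or in two other fractional queries. Adding (3) for $R_{-\xi}$ and for $A\cup A'$ gives $2\le w_{-\xi}+U$. Hence $w_{-\xi}\ge\eta>0$, and the remaining claims follow. $\square$

Since $B'$ is nonempty, negating all coefficients preserves our normalization and exchanges primed and unprimed quantities. On ordinary records define
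$$V=B\,(B'+A'/2-1),\qquad V'=B'\,(B+A/2-1).$$
The proof of Lemma 1 shows that $V,V'\ge0$. By (4) and (5),

$$\langle V\rangle\le b\delta',\qquad\langle V'\rangle\le b'\delta,\qquad b\delta'+b'\delta\le\eta. \tag{6}$$

We next bound the number of residues. Square brackets denote the indicator of a condition.

**Lemma 2.** $|\Xi|\le172$.

**Proof.** Choose $\zeta$ with $\mu=w_\zeta$ as large as possible. At every ordinary record,

$$A+A'\le\tfrac32AA'+2[A+A'=2]+6(V+V'). \tag{7}$$

To see this, recall that $A+A'\ne1$, so we may assume $A+A'\ge3$. If both terms are positive, then $AA'\ge A+A'-1\ge\frac23(A+A')$. If $A=0$, then $B\ge1$ and $V\ge A'/2-1\ge A'/6$. The case $A'=0$ is symmetric.

A query in $R_\xi$ has at most $r|R_{-\xi}|\le\mu(k-1)$ ordinary records with $A+A'=2$. Hence $\langle2[A+A'=2]\rangle\le\mu U$. Applying (4) and (6) to (7) gives
$$U\le\tfrac38U^2+\mu U+6\eta.$$
Since $1\le U<2$ and $\eta\le\mu$, we get $1\le\frac34+7\mu$. Thus $\mu\ge1/28$.

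Now let $\xi\in\Xi\setminus\{\zeta,-\zeta,-2\zeta,-3\zeta\}$ and $Q\in R_\xi$. For a random ordinary record $e$ of $Q$, let $g=R_\zeta(e)$. Let $f$ count the fractional queries outside $R_\zeta\cup\{Q\}$ that contain $e$. By (3),
$$\mathbb E(2-f-g/2)\ge2-(U-\mu)-\mu/2>\mu/2.$$
If $f=0$, then $\xi+g\zeta=0$ modulo 1, which forces $g\ge4$. Hence $2-f-g/2$ is positive only for $(f,g)=(1,0)$ or $(1,1)$, where it equals $1$ or $\frac12$. The query counted by $f$ then has residue $-\xi$ or $-\xi-\zeta$, respectively. Using (3) again,
$$\mu/2<w_{-\xi}+\tfrac12w_{-\xi-\zeta}.$$
The right sides sum over $\xi$ to at most $\frac32U<3$. So there are at most $6/\mu\le168$ such $\xi$. $\square$

**Lemma 3.** If $q>60^{172}$, then $\Xi=\{\xi,-\xi\}$ for some $\xi$.

**Proof.** We use Dirichlet's pigeonhole argument. Divide $[0,1)^\Xi$ into cubes of side $1/60$, and consider the points $(h\xi)_{\xi\in\Xi}$ for $0\le h\le60^{172}$. Two lie in the same cube. Their difference gives an integer $h$ with $0<h<q$ such that every $h\xi$ has a representative $\beta(\xi)\in(-\frac1{60},\frac1{60})$.

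Label each query of $R_\xi$ by $\beta(\xi)$. The labels are not all zero, because $q\nmid h$. Also $\beta(-\xi)=-\beta(\xi)$.

Call an ordinary record *thin* if it lies in at most 60 fractional queries. The labels at a thin record sum to an integer of absolute value less than 1, and hence to zero. By (3) and Markov's inequality, a random ordinary record of a fractional query is thin with probability at least $1-\varepsilon$, where $\varepsilon=1/30$.

Let $M>0$ be the largest label. Let $G$ and $G'$ be the families labelled $M$ and $-M$; both are nonempty. Let $H$ consist of the other fractional queries, and let $H_+$ and $H_-$ be its members with positive and negative labels. A thin record of a member of $G$ lies in a member of $G'$ or in two members of $H_-$. This and the symmetric statement give
$$1-\varepsilon\le w(G')+\tfrac12w(H_-),\qquad1-\varepsilon\le w(G)+\tfrac12w(H_+).$$
Adding, we find $2-2\varepsilon\le U-\frac12w(H)$. Thus $w(H)<4\varepsilon$. It follows that $w(G)>1-3\varepsilon$, and so $w(G')<1+3\varepsilon$.

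Call an ordinary record of a fractional query $Q$ *clean for $Q$* if it is thin and lies in no member of $H\setminus\{Q\}$. A random ordinary record of $Q$ is clean with probability at least $1-5\varepsilon$.

Let $Q\in G$ have residue $\xi$. Its clean records satisfy $G(e)=G'(e)\ge1$. Let $\pi$ be the probability that a record is clean and has $G'(e)=1$. By (3),
$$2(1-5\varepsilon)-\pi\le w(G')<1+3\varepsilon,$$
so $\pi>17/30$. The records counted by $\pi$ lie in exactly two fractional queries. Therefore $w_{-\xi}>17/30$. But $R_{-\xi}\subseteq G'$ and $w(G')<33/30$, so only one residue $\xi$ can arise in this way. Hence $G=R_\xi$, and $G'=R_{-\xi}$ because $\Xi=-\Xi$.

Finally suppose that $Q\in H$, and let $e$ be clean for $Q$. The label of $Q$ equals $(G'(e)-G(e))M$ and has absolute value less than $M$. So $G(e)=G'(e)$. The residues from $G$ and $G'$ then cancel at $e$, and $Q$ has residue zero. This is a contradiction, so $H$ is empty. $\square$

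**Lemma 4.** If $q>60^{172}$, then $\tau\le420/q^2$.

**Proof.** Let $\theta\in(0,1)$ represent the residue $\xi$ of Lemma 3. Its denominator is $q$. Every fractional coefficient is one of $\theta,\ \theta-1,\ -\theta,\ 1-\theta$, and $R_\xi(e)\equiv R_{-\xi}(e)\pmod q$ at every ordinary record.

An ordinary record of a member of $R_\xi$ therefore lies in a member of $R_{-\xi}$ or in $q-1$ other members of $R_\xi$. By (3), $1\le w_{-\xi}+w_\xi/(q-1)$. Adding the symmetric inequality gives

$$\eta\le2/q. \tag{8}$$

Split $A'$ into $A_1'$, with coefficient $-\theta$, and $A_2'$, with coefficient $\theta-1$. We claim that for $0<\lambda\le1$ every ordinary record satisfies

$$B\le BB'+A_1'A_2'+\Big(\frac8q+\lambda\Big)V+\frac3\lambda\,[A>q/2]. \tag{9}$$

All terms are nonnegative, so we may assume $B\ge1$ and $B'=0$. Then $A'\ge B+1$. If $R_\xi\ne R_{-\xi}$ at the record, then $A+A'\ge q$. Hence one of three cases applies.

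* *$R_\xi=R_{-\xi}$.* Let the record lie in $i_1$ queries with coefficient $\theta$ and $i_2$ with coefficient $1-\theta$. Then $i_1+A_2'=i_2+A_1'$, and the zero-sum condition becomes $B=A_2'-i_2=A_1'-i_1$. So $B\le A_1'A_2'$.
* *$A'\ge q/2$.* Then $V\ge B(q/4-1)\ge Bq/8$.
* *$A>q/2$.* Since $V\ge B(B-1)/2$, either $B\le\lambda V$ or $B<1+2/\lambda\le3/\lambda$.

This proves (9). By (4), $\langle A_1'A_2'\rangle\le a'^2/4$ and $\langle[A>q/2]\rangle\le8a^2/q^2$. Take $\lambda=a/4$. If $a=0$, the third case cannot occur and we omit both terms involving $\lambda$. Using (4), (6) and $b<2$, we obtain
$$b-bb'-\frac{a'^2}4\le\frac{8b\delta'}q+\frac{a\delta'}2+\frac{96a}{q^2}.$$

Put $\rho=b-a'/2$. By (5), $\rho=\tau+2\delta+\delta'\le\eta$. Since $1-b'=a'/2-\delta'$, the left side above equals $\frac{a'}2(\tau+2\delta)-\rho\delta'$. Hence
$$\frac{a'\tau}2+a'\delta\le\eta\delta'+\frac{8b\delta'}q+\frac{a\delta'}2+\frac{96a}{q^2}.$$
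Add the inequality with primed and unprimed quantities exchanged. The terms $a'\delta+a\delta'$ on the left absorb their halves on the right. By (5), (6) and (8),
$$\frac\tau2\le\frac{U\tau}2\le\frac{\eta^2}2+\frac{8\eta}q+\frac{192}{q^2}\le\frac{210}{q^2}.\qquad\square$$

**Proof of Theorem 3.** We may assume $T<3$. Lemma 1 and (5) give $T\ge2+U/2\ge5/2$, which is a).

If $r\ge4$, then $q\ge3$, so the symmetric set $\Xi$ has at least two elements. Thus $U\ge2\eta=4-2U$. Hence $U\ge4/3$ and $T\ge8/3$, which is b).

If $r\ge r_0=2\cdot60^{172}$, Lemmas 1 and 4 give $\tau\le1680/r^2$. For $r<r_0$, part a) gives $\tau\le r_0^2/(2r^2)$. This proves c). $\square$

We have made no attempt to reduce $r_0$.

We turn to the upper bound. The attack of [4] uses $2k-1$ queries whatever the overlap. Reiss gives an attack with $2p+2q-1$ queries of size $pq+1$ and overlap $q+1$, for suitable integers $p$ and $q$. Some of its queries share $p$ records, so it requires $p\le q+1$. At $r\approx\sqrt k$ it uses about $4\sqrt k$ queries. The next construction matches Theorem 3.

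**Theorem 4.** If $2\le r\le\sqrt k$, then $S(k,r,0)<3k/r+12$.

**Proof.** Let $s$ be the least odd integer with $s\ge k/r+2$. Then $r\le s<k/r+4$. Choose integers $0\le m_j\le r$, for $j\in\mathbb Z_s$, with sum $k$ and with

* $m_j\ge1$ for $j=0,\dots,r-1$;
* $m_j\le r-1$ whenever $2j\in\{0,\dots,2r-2\}$ modulo $s$.

These conditions permit every sum from $r$ to $rs-(2r-1)$, so the choice is possible.

For each $(i,j)\in\mathbb Z_s^2$, create a cell of $m_j$ records and put it in the sets $X_i$, $Y_{i+j}$ and $Z_{i-j}$. Each of these $3s$ sets has $k$ records. Distinct sets with the same letter are disjoint. Since $s$ is odd, sets with different letters share exactly one cell.

Write $k=ur+v$ with $0\le v<r$, and introduce a new record $x$. Make three changes.

1. For $j=0,\dots,r-1$, choose a record $e_j$ of cell $(0,j)$ and replace it by $x$ in $Y_j$.
2. Remove all records of $X_0$ from the $Z$-sets, leaving $m_j$ vacancies in $Z_{-j}$. Put $x$ in $Z_{-j}$ for $0\le j<v$.
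3. List the remaining $ur$ vacancies so that those of each set are consecutive. Fill them cyclically with $e_0,\dots,e_{r-1}$.

No set has more than $r$ vacancies, so none receives a record twice. All sets again have size $k$. Each $e_j$ now lies in $X_0$, in exactly $u$ of the $Z$-sets, and in no $Y$-set.

We check the overlaps. No intersection involving an $X$-set has grown. Two $Y$-sets can share only $x$. Two $Z$-sets can share only inserted records, of which each has at most $r$. A $Y$-set and a $Z$-set can gain only $x$ as a common record. This happens only for pairs $Y_j,Z_{-j'}$ with $0\le j,j'<r$. Their common cell has second index $j''$ with $2j''=j+j'$, so it has at most $r-1$ records. The queries are therefore allowed.

Finally,
$$u\sum_i\mathbf 1_{Y_i}+\sum_i\mathbf 1_{Z_i}-(u+1)\sum_{i\ne0}\mathbf 1_{X_i}-u\mathbf 1_{X_0}=k\mathbf 1_{\{x\}}.$$
Indeed, an original record outside $X_0$ receives $u+1-(u+1)=0$. A record of $X_0$ receives $u-u=0$. The record $x$ receives $ur+v=k$. $\square$

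**Corollary 1.** For $2\le r\le\sqrt k$,
$$S(k,r,0)=\frac{3k}r+O\Big(1+\frac k{r^3}\Big).$$
In particular, the error is bounded by an absolute constant when $k^{1/3}\le r\le k^{1/2}$.

## 6. Large Overlaps

For $r=k/c$ with $c$ fixed, (2) gives only a constant. Reiss obtained attacks with $O(\sqrt k)$ queries and asked whether that order is optimal.

The question is related to the least order of a binary linear system whose solution has a prescribed denominator $k$. That order is $(2+o(1))\log k/\log\log k$ by [8, Theorem 5.2], following earlier work in [1, 2]. The determinant argument below is the standard one from that literature. Our contribution here is an attack that respects the overlap rule. Logarithms in this section have base 2.

**Theorem 5.** There are absolute constants $c_1,c_2>0$ such that, for $k\ge4$, $1\le r<k$ and $s=\lceil k/r\rceil$,
$$c_1\frac{\log k}{\log\log k}\le S(k,r,0)\le c_2\frac{s\log k}{\log(s\log k)}.$$

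**Proof.** For the lower bound, take (1) with linearly independent queries and $\gamma=1$. Let $\Delta$ be a nonzero $t\times t$ minor of their incidence matrix. By Cramer's rule each $\Delta\alpha_i$ is an integer. Since $k\sum_i\alpha_i=1$, we have $k\mid\Delta$. Hadamard's inequality now gives $k\le t^{t/2}$, and the bound follows.

For the upper bound, we first show how to evaluate a linear form. Let $f$ be an integer function on records with $|f|\le s$. Let $f_+$ and $f_-$ be the totals of its positive and negative parts. Suppose that either $f_+=f_-\le k$, or $f_+=k$ and $f_-=0$. Put $s'=s$ in the first case and $s'=s-1$ in the second.

List each record with $f(e)>0$ consecutively $f(e)$ times, and deal the list cyclically into $s$ sets. Deal the negative part in the same way into $s'$ sets. No set receives a record twice, and each has at most $\lceil k/s\rceil\le r$ records. On each side the shortfalls from size $k$ differ by at most one, and their total is $N=sk-f_+\le ss'r$.

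There is an $s\times s'$ matrix with entries in $\{0,\dots,r\}$ that has these shortfalls as its row and column sums. To see this, among such matrices with total $N$ choose one minimizing the sum of the squared line sums. If two parallel lines differed by two or more, one unit could be moved from the larger to the smaller. So parallel line sums differ by at most one, and after reordering they equal the shortfalls.

Fill each cell with that many fresh records, and add its rows and columns to the corresponding sets. The row responses minus the column responses equal $\sum_ef(e)d_e$. These at most $2s$ queries are allowed. Queries made in this way for different forms also share at most $r$ records, since each has at most $r$ that are not fresh. If $f_+=f_-\le2k$, splitting $f$ into two balanced parts evaluates it with at most $4s$ queries.

Now put $\Lambda=\log k/\log(s\log k)\ge\frac12$. Choose a power of two $h$ with $4\Lambda\le h<8\Lambda$, and let $P=sh$. Then $P\ge\sqrt{s\log k}$, so $P^h>k$. Define $J<h$ by $P^J\le k<P^{J+1}$. With $L=1+\log h$ we have $s^L\ge P$, so we can write
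$$k=\sum_{i<L}s^i\sum_{j\le J}c_{ij}P^j,\qquad0\le c_{ij}<s.$$
All indices start at zero. Let $H$ be a Sylvester–Hadamard matrix of order $h$, and consider the square system
$$
\begin{aligned}
y_i-\sum_{j<J}H_{ij}z_j&=0&&(i<h),\\
z_{j+1}-s\sum_{i<h}H_{ij}y_i&=0&&(j<J),\\
g_i-sg_{i+1}-\sum_{j\le J}c_{ij}z_j&=0&&(i<L),\\
g_0&=k,
\end{aligned}
$$
where $g_L$ stands for zero. The columns of $H$ are orthogonal, so the homogeneous equations force $z_j=P^jz_0$ and $g_0=kz_0$. Thus the system is nonsingular, and its solution is integral with $z_0=1$. In this solution $|y_i|\le2k/P$ and $0\le g_i\le k$. Hence the absolute values of the terms in each homogeneous equation sum to at most $3k$.

For each variable, with value $\omega$ in the solution, create a separate block of $|\omega|$ records. In the left sides, replace the variable by the sum of the data in its block, multiplied by the sign of $\omega$. Each homogeneous equation gives a form with $|f|\le s$ and $f_+=f_-\le2k$. The last equation gives a form with $f_+=k$ and $f_-=0$.

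All these forms can be evaluated with at most $4s(h+J+L+1)=O(s\Lambda)$ queries. Since the system is nonsingular, they determine every block sum. The block of $z_0$ is a single record. $\square$

Together with (2), this gives the following.

**Corollary 2.** Fix $0<\varepsilon<1$. As $k\to\infty$,

a) $S(k,r,0)=\Theta(k/r)$ for $1\le r\le k^{1-\varepsilon}$;

b) $S(k,r,0)=\Theta(\log k/\log\log k)$ for $\varepsilon k\le r<k$.

The implied constants depend on $\varepsilon$.

## 7. Summary

With nothing known in advance and overlap at least two, Reiss's lower bound is not asymptotically attainable. For $2\le r\le\sqrt k$ the number of queries is $3k/r$ up to an error $O(1+k/r^3)$. For overlap proportional to $k$ it has order $\log k/\log\log k$, so the $O(\sqrt k)$ attacks are not optimal. With $\ell\le k-2$ known values, the user saves at most $\sqrt{2\ell/r}+O(1)$ queries from $2k/r$.

We have not determined the exact leading constant for any fixed $r\ge2$ when $\ell=0$. We also leave open the order of $S(k,r,0)$ between the two ranges of Corollary 2.

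## References

1. N. Alon, D. J. Kleitman, C. Pomerance, M. Saks and P. Seymour, The smallest $n$-uniform hypergraph with positive discrepancy, *Combinatorica* 7 (1987), 151–160.
2. N. Alon and V. H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *J. Combin. Theory Ser. A* 79 (1997), 133–160.
3. D. E. Denning and J. Schlörer, Inference controls for statistical databases, *Computer* 16, no. 7 (1983), 69–82.
4. D. Dobkin, A. K. Jones and R. J. Lipton, Secure databases: protection against user influence, *ACM Trans. Database Systems* 4 (1979), 97–106.
5. S. M. Johnson, A new upper bound for error-correcting codes, *IRE Trans. Inform. Theory* 8 (1962), 203–207.
6. S. P. Reiss, Security in databases: a combinatorial study, *J. ACM* 26 (1979), 45–57.
7. Q. Tang, A sharp upper bound on the third adjacency eigenvalue of a graph, arXiv:2603.21181 (2026).
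8. *Positive discrepancy and the denominators of binary matrices*, arXiv:2612.28495 (2026).
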